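# Sharp Restricted Isometry Thresholds for Subspace Matching Pursuit with Low-Degree Mixed Pixels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subspace matching pursuit (SMP) is a greedy algorithm that selects the endmembers of a hyperspectral scene from a spectral library. It was designed to exploit pixels dominated by one endmember, but its existing guarantees restrict the library whether or not such pixels are present. This paper proves a recovery condition that contains both guarantees and takes these pixels into account. Suppose that signatures and pixels have unit length, and that each of the $P$ endmembers has abundance at least $\gamma\in(0,1]$ in some pixel. Without noise, SMP with a threshold above $\gamma/2$ selects exactly the true endmembers if the restricted isometry constant satisfies $\delta_{P+1}\le\gamma/2$. No larger bound is valid for all $P$. The sharp bound under bounded noise is also determined. Finally, we consider noiseless scenes with nonnegative abundances, a threshold above $\delta$, and libraries with isometry constant $\delta$ of sufficiently high order. The worst-case number of false selections is of order $P$ for $\gamma/2<\delta<\gamma/\sqrt{1+\gamma^2}$, of order $P^{4/3}$ at the upper endpoint, and of order $P^2$ beyond it.

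**Index Terms**

Hyperspectral unmixing, subspace matching pursuit (SMP), multiple-measurement vector (MMV), exact recovery condition, restricted isometry property, dictionary pruning.

## I. INTRODUCTION

A pixel of a hyperspectral image usually covers several materials. In the linear mixture model, its spectrum is a combination of their spectra (endmembers), weighted by their abundances. Sparse unmixing looks for the endmembers in a large library of known signatures [2]. All pixels draw on the same few endmembers, so the task is one of joint sparse recovery.

Shi, Tang, Duren and Jiang [1] introduced subspace matching pursuit (SMP) for this task. They attribute its accuracy to low-degree mixed pixels, in which one endmember has an abundance of, say, 0.7. Their recovery theorems, however, follow the analyses of orthogonal matching pursuit (OMP) and simultaneous OMP (SOMP) in [3]–[5]. The conditions placed on the library are not relaxed by low-degree mixed pixels. To guarantee them through a restricted isometry constant, that constant must be of order $1/\sqrt P$, where $P$ is the number of endmembers.

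This paper shows that one low-degree mixed pixel per endmember removes the dependence on $P$, however the other pixels are mixed. The algorithm is not modified. We first prove a condition for general libraries that contains Theorems 4.1 and 4.2 of [1]. We then find the best restricted isometry bound that is uniform in $P$, with and without bounded noise. For noiseless scenes with nonnegative abundances, we also determine the worst-case order of the number of false signatures retained when this bound fails.

Section II fixes the model, and Section III reviews earlier guarantees. Section IV recalls SMP and states the results. Section V gives examples, and Section VI concludes. The proofs are in the appendices.

## II. SPARSE UNMIXING MODEL

Let $A=[a_1,\dots,a_m]\in\mathbb R^{L\times m}$ be the library and $Y=[y_1,\dots,y_K]\in\mathbb R^{L\times K}$ the scene. As in [1], all their columns have unit length. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{1,\infty}$ for the largest absolute entry of a matrix. For an index set $T$, $A_T$ is the corresponding submatrix and $\Pi_T$ is the orthogonal projector onto its range.

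The set $S$ indexes the $P<m$ endmembers, and $A_S$ has full column rank. Members outside $S$ are called *false*. Following [1], we write

$$Y=A_SX+N,\qquad X=A_S^\dagger Y,\qquad A_S^TN=0. \tag{1}$$

The columns of $X$ and $N$ are $x_c$ and $n_c$. The scene is *noiseless* if $N=0$. Put

$$\gamma_i=\max_c|X_{ic}|\quad(i\in S),\qquad \nu=\max_{j\notin S}\max_c|\langle a_j,n_c\rangle|.$$

Every endmember is present in the scene, so $\gamma_i>0$. A pixel attaining $\gamma_i$ is a *peak pixel* of $i$.

A convex combination of unit signatures has length at most one. Hence, if a noiseless pixel is such a combination and endmember $i$ has fraction $0.7$ in it, then $\gamma_i\ge0.7$ after normalization.

The coherence is $\mu=\max_{i\ne j}|\langle a_i,a_j\rangle|$. The cumulative coherence $\mu_1(k)$ is the maximum of $\|A_T^Ta_j\|_1$ over $|T|=k$ and $j\notin T$. The restricted isometry constant $\delta_s$ is the least $\delta$ such that $A_T^TA_T$ has its eigenvalues in $[1-\delta,1+\delta]$ whenever $|T|\le s$.

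## III. RECOVERY CONDITIONS FOR SIMULTANEOUS GREEDY ALGORITHMS

SMP has a threshold parameter $t\in(0,1]$. In the noiseless case, [1, Theorem 4.1] guarantees recovery if

$$\max_{j\notin S}\|A_S^\dagger a_j\|_1<t. \tag{2}$$

For noisy data, suppose that $k$ endmembers and nothing else have been selected, and let $R$ be the residual. Put $M(k)=\mu_1(P-k)/(1-\mu_1(k))$. By [1, Theorem 4.2], the next iteration selects only endmembers if

$$\mu_1(P)<\frac t{1+t},\qquad M(k)<\frac t{1+t},\qquad \Big(t-\frac{M(k)}{1-M(k)}\Big)\|A_S^TR\|_{1,\infty}>\nu. \tag{3}$$

With $t=1$, (2) is Tropp's exact recovery condition for OMP [3]. It extends to SOMP [4], [5], for which it remains essentially necessary in the worst case [6]. The sharp restricted isometry condition for OMP, over matrices that need not be normalized, is $\delta_{P+1}<1/\sqrt{P+1}$ [7], [8]. Conditions of the same order hold for SOMP [9].

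Bounds that do not decrease with $P$ are known in other settings. For one pixel, OMP succeeds under such a bound if $O(P)$ false selections are tolerated [10], [11], or if the coefficients decay rapidly [12]. For SOMP, such bounds hold with high probability for many channels with Gaussian coefficients [13]. Our results are closest in spirit to [12] and [13], but assume neither decay nor randomness. Pure pixels are used in [15] to analyze SOMP when the image serves as its own dictionary.

Rank-aware algorithms [6], [14] orthogonalize the residual, and their conditions improve with the rank of $X$. For noiseless data of rank $P$, they only need every $P+1$ signatures to be independent. These are different algorithms, and we do not claim that SMP outperforms them.

## IV. SUBSPACE MATCHING PURSUIT WITH LOW-DEGREE MIXED PIXELS

### A. Statement of Algorithm

SMP starts from $T=\emptyset$ and repeats three steps [1].

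1. Compute the residual $R=(I-\Pi_T)Y$, with columns $r_c$.
2. Each pixel $c$ nominates an index $j$ that maximizes $|\langle a_j,r_c\rangle|$. This maximum is its *score*.
3. Add to $T$ every nominee with score at least $t$, and also one nominee with the highest score.

Ties are broken arbitrarily. We assume that the iteration is not stopped before $T\supseteq S$. SMP *recovers $S$ exactly* if it reaches $T=S$ within $P$ iterations.

### B. Dictionary Pruning

When SMP is used to prune a library, false selections are acceptable as long as they are few. Indeed, if $T\supseteq S$, $A_T$ has full column rank and the scene is noiseless, then least squares on $T$ returns the true abundances.

*Definition 4.1:* Fix $0<\gamma\le1$ and $0<\delta<t\le1$. Let $F(P)$ be the largest possible value of $|T\setminus S|$ when $T$ first contains $S$. The maximum is over all libraries with $\delta_m\le\delta$, all noiseless scenes with $P$ endmembers, $X\ge0$ and $\min_i\gamma_i\ge\gamma$, and all ways of breaking ties. The sizes $L$, $m$ and $K$ are unrestricted.

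### C. Theoretical Analysis

Let $a_i^*$, $i\in S$, be the columns of $A_S(A_S^TA_S)^{-1}$, so that $\langle a_i^*,A_Sx\rangle=x_i$.

*Definition 4.2:* For $T\subseteq S$, $b\in\mathbb R^L$ and $\tau>0$, let

$$h_T(b,\tau)=\max\big\{\langle b,r\rangle:\ r\in\operatorname{range}A_S,\ \ A_T^Tr=0,\ \ \|A_S^Tr\|_\infty\le\tau,\ \ \|r\|\le1\big\}.$$

Write $h=h_\emptyset$, and note that $h_T\le h$.

Without the constraint $\|r\|\le1$, the ratio $h_T(a_j,\tau)/\tau$ would be Tropp's quantity, in the partial-support form studied in [18]. The extra constraint expresses the normalization of the pixels. Writing $\Pi_Sb=A_Sz+(\Pi_Sb-A_Sz)$ gives

$$h(b,\tau)\le\tau\|z\|_1+\|\Pi_Sb-A_Sz\|\qquad\text{for every }z\in\mathbb R^P. \tag{4}$$

***Theorem 4.1:***

*(a) Suppose that an iteration starts from $T\subsetneq S$, and put $D=\|A_S^TR\|_{1,\infty}$. If*

$$\max_{j\notin S}h_T(a_j,\tau)+\nu<\tau$$

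*for some $0<\tau\le\min\{t,D\}$, then the iteration adds only members of $S\setminus T$.*

*(b) SMP recovers $S$ exactly if, for some $\tau\in(0,t]$,*

$$h(a_j,\tau)+\nu<\tau\quad(j\notin S),\qquad h(a_i^*,\tau)<\gamma_i\quad(i\in S). \tag{5}$$

*(c) Condition (3) implies the hypothesis of (a). In the noiseless case, (5) holds for some $\tau\in(0,t]$ whenever $\max_{j\notin S}\|A_S^\dagger a_j\|_1<1$, and in particular under (2).*

The proof is given in Appendix A. Tropp's condition corresponds to $\tau\to0$. Large peak abundances permit a large $\tau$, and (4) then measures part of a false signature in the Euclidean norm instead of the $l_1$ norm.

To obtain explicit constants, define

$$\theta=\max_{j\notin S}\ \max_{i\in S\cup\{j\}}\|\Pi_{(S\cup\{j\})\setminus\{i\}}\,a_i\|.$$

Lemma B.1 shows that $\theta\le\delta_{P+1}$.

***Theorem 4.2:*** *Let $\delta=\sin\psi$ and $\varepsilon=\sin\omega$, where $\psi>0$, $\omega\ge0$ and $2\psi+\omega\le\pi/2$. Suppose that $\theta\le\delta$, that $\|n_c\|\le\varepsilon$ for every pixel, and that $t>\sin(\psi+\omega)$. Then SMP recovers $S$ exactly if*

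$$\min_{i\in S}\gamma_i\ \ge\ \frac{\sin(2\psi+\omega)}{\cos\psi}. \tag{6}$$

*In particular, suppose that the scene is noiseless, that $\min_i\gamma_i\ge\gamma$ for some $\gamma\in(0,1]$, and that $t>\gamma/2$. Then either of the following conditions suffices:*

$$\delta_{P+1}\le\frac\gamma2,\qquad\text{or}\qquad \mu_1(P)\le\frac{\gamma^2}{\gamma^2+4\mu}. \tag{7}$$

The proof is given in Appendix B. Neither $P$ nor $K$ appears in (6). The second bound in (7) tends to $1$ as $\mu\to0$, whereas (3) requires $\mu_1(P)<1/2$.

The next theorem shows that (6) is the best condition valid for all $P$, even for nonnegative abundances.

***Theorem 4.3:*** *Let $\psi,\omega,\delta,\varepsilon$ be as in Theorem 4.2, and let $0<\gamma<\sin(2\psi+\omega)/\cos\psi$. There are a library with $\delta_m\le\delta$ and a scene with $X\ge0$, $\min_i\gamma_i\ge\gamma$ and $\max_c\|n_c\|\le\varepsilon$ on which the first iteration of SMP selects a false member. This holds for every $t$ and every way of breaking ties.*

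The construction is given in Appendix C. Beyond the threshold for exact recovery, the size of the pruned library goes through a second transition.

***Theorem 4.4:*** *Fix $0<\gamma\le1$ and $0<\delta<t\le1$, and put $\delta_*=\gamma/\sqrt{1+\gamma^2}$. For the noiseless nonnegative scenes of Definition 4.1, as $P\to\infty$,*

$$F(P)=\begin{cases}0,&\delta\le\gamma/2,\\ \Theta(P),&\gamma/2<\delta<\delta_*,\\ \Theta(P^{4/3}),&\delta=\delta_*,\\ \Theta(P^2),&\delta>\delta_*.\end{cases}$$

*The implied constants depend only on $\gamma$ and $\delta$. If $w$ is the integer part of the upper bound obtained in any of these cases, that bound needs only $\delta_{P+w+1}\le\delta$ in place of $\delta_m\le\delta$.*

The proof is given in Appendix D. By the last assertion, the upper bounds also apply to overcomplete libraries.

## V. EXAMPLES

### A. Numerical Values

Suppose that every endmember reaches abundance $0.7$ in some pixel, and let $t=0.96$ as in [1]. Without noise, $\delta_{P+1}\le0.35$ suffices for exact recovery. If $\|n_c\|\le0.1$ in every pixel, then $\delta_{P+1}\le0.3$ suffices, since the right side of (6) is then below $0.69$. Both statements hold for all $P$ and $K$.

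### B. A Coherent Library

Let $a_1,\dots,a_P,e,e'$ be orthonormal, and put $u=P^{-1/2}\sum_ia_i$. Take the false signatures

$$f_1=\cos\phi\,a_1+\sin\phi\,e\quad(0<\phi<\pi/2),\qquad f_2=\tfrac12u+\tfrac{\sqrt3}2e'.$$

The coherence tends to $1$ as $\phi\to0$, and the left side of (2) is at least $\sqrt P/2$. However, (4) gives $h(f_1,\tau)\le\tau\cos\phi$, $h(f_2,\tau)\le1/2$ and $h(a_i^*,\tau)\le\tau$. By Theorem 4.1, SMP with $t>1/2$ recovers $S$ exactly from every noiseless scene with $\min_i\gamma_i>1/2$.

### C. Comparison with SOMP

Keep $a_1,\dots,a_P$, and take the single false signature $\delta u+\sqrt{1-\delta^2}\,e$, so that $\delta_{P+1}=\delta$. Let the scene consist of the $P$ pure pixels and $K'$ copies of $u$.

SOMP with the $l_p$ rule, $1\le p<\infty$, maximizes $\|R^Ta_j\|_p$. Initially this is at least $\delta K'^{1/p}$ for the false signature and at most $1+K'^{1/p}/\sqrt P$ for each endmember. Thus SOMP errs whenever $\delta>1/\sqrt P$ and $K'$ is large, although $\gamma=1$. Theorem 4.2 therefore has no analogue for these rules.

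## VI. CONCLUSION

Theorem 4.1 extends both recovery theorems of [1] by taking peak abundances into account. For noiseless scenes with nonnegative abundances and $t>\delta$, the sharp isometry thresholds, uniformly in $P$, are $\gamma/2$ for exact recovery and $\gamma/\sqrt{1+\gamma^2}$ for pruning to $O(P)$ signatures.

These are worst-case statements over classes of libraries, and we do not claim that (5) is necessary for an individual library. Libraries with nearly identical signatures have isometry constants close to one. For them, Theorem 4.1 is the relevant result, and whether (5) holds must be checked case by case.

## APPENDIX A
## PROOF OF THEOREM 4.1

Let $T\subseteq S$. By (1), the residual of pixel $c$ is $r_c=r+n_c$, where $r=(I-\Pi_T)A_Sx_c$. We call $r$ its *signal part*. It lies in the range of $A_S$ and satisfies

$$A_T^Tr=0,\qquad A_S^Tr=A_S^Tr_c,\qquad \|r\|^2+\|n_c\|^2\le1,\qquad \langle a_i^*,r\rangle=X_{ic}\quad(i\in S\setminus T). \tag{8}$$

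The last identity holds because $a_i^*$ is orthogonal to the columns of $A_T$.

*Proof of (a):* Every added nominee has score at least $\min\{t,D\}\ge\tau>0$, so it is not already in $T$. Suppose that $j\notin S$ is added through a pixel with score $d$ and signal part $r$. Then $d\ge\tau$ and $\|A_S^Tr\|_\infty\le d$. Hence $\pm(\tau/d)r$ are feasible in Definition 4.2, and

$$d\le|\langle a_j,r\rangle|+\nu\le\frac d\tau\big(h_T(a_j,\tau)+\nu\big)<d,$$

which is a contradiction.

*Proof of (b):* Let $T\subsetneq S$ and $i\in S\setminus T$, and let $r$ be the signal part for a peak pixel of $i$. If $D\le\tau$, then $\pm r$ are feasible in Definition 4.2. By (8), this gives $\gamma_i\le h(a_i^*,\tau)$, contrary to (5). Thus $D>\tau$, and (a) applies at every iteration until $T=S$.

*Proof of (c):* Taking $z=A_S^\dagger b$ in (4) gives $h(b,\tau)\le\tau\|A_S^\dagger b\|_1$. So, if $\nu=0$ and $\max_{j\notin S}\|A_S^\dagger a_j\|_1<1$, then (5) holds for all small $\tau$.

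Now assume (3), with $|T|=k$. For a single column $r=(I-\Pi_T)A_Sx$, the estimates of [1, Lemma B.1] read

$$|\langle a_j,r\rangle|\le M(k)\|x_{S\setminus T}\|_\infty\quad(j\notin S),\qquad \|A_S^Tr\|_\infty\ge(1-M(k))\|x_{S\setminus T}\|_\infty.$$

Thus $h_T(a_j,\tau)\le\rho\tau$, where $\rho=M(k)/(1-M(k))<t$. Take $\tau=\min\{t,D\}$, which is positive by (3). Since $t,D\le1$, we have $\tau\ge tD$, and so

$$(1-\rho)\tau\ge(1-\rho)tD\ge(t-\rho)D>\nu.\qquad\square$$

## APPENDIX B
## PROOF OF THEOREM 4.2

We begin with a known estimate of Kantorovich type; see [17] and [14, Lemma 6].

*Lemma B.1:* Suppose that $G=A_V^TA_V$ has its eigenvalues in $[1-\delta,1+\delta]$, where $\delta<1$. Then, for $i\in V$,

$$(G^{-1})_{ii}\le\frac1{1-\delta^2},\qquad \|\Pi_{V\setminus\{i\}}a_i\|\le\delta.$$

*Proof:* On this interval, $1/\lambda\le(2-\lambda)/(1-\delta^2)$. Hence $G^{-1}\preceq(2I-G)/(1-\delta^2)$, and $G_{ii}=1$ gives the first bound. The second follows from the Schur complement identity $1/(G^{-1})_{ii}=1-\|\Pi_{V\setminus\{i\}}a_i\|^2$. $\square$

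*Proof of Theorem 4.2:* Put $\tau=\sin(\psi+\omega)$, so that $\varepsilon<\tau<1$. Consider an iteration starting from $T\subsetneq S$. By (8), some signal part is nonzero, so the highest score is positive and a new index is added. It remains to exclude false indices.

Suppose that $j\notin S$ is added through pixel $c$ with score $d$. Write $\|\Pi_Sa_j\|=\sin\psi'$ and $\|n_c\|=\sin\omega'$, with $0\le\psi'\le\psi$ and $0\le\omega'\le\omega$. Splitting $a_j$ along the range of $A_S$ and its orthogonal complement gives

$$d\le\sin\psi'\cos\omega'+\cos\psi'\sin\omega'\le\tau<t.$$

So $j$ was not added by the threshold, and $d$ is the highest score.

Fix $i\in S\setminus T$ and write $\|\Pi_{S\setminus\{i\}}a_i\|=\sin\psi_i$, with $0\le\psi_i\le\psi$. We have $\|a_i^*\|=1/\cos\psi_i$ and $\langle a_i^*,a_i\rangle=1$. Therefore $a_i^*-a_i$ is orthogonal to $a_i$ and has length $\tan\psi_i$.

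Let $r$ be the signal part for a peak pixel of $i$, and write $|\langle a_i,r\rangle|=\sin\beta$ with $0\le\beta\le\pi/2$. Since $\sin\beta\le d\le\tau$, we have $\beta\le\psi+\omega$. The component of $r$ orthogonal to $a_i$ has length at most $\cos\beta$. By (8) and (6),

$$\gamma_i\le\sin\beta+\tan\psi_i\cos\beta\le\frac{\sin(\beta+\psi)}{\cos\psi}\le\frac{\sin(2\psi+\omega)}{\cos\psi}\le\gamma_i.$$

Equality must hold throughout. Hence $d=\tau$, and $\psi_i=\psi$ for every $i\in S\setminus T$.

Since $\theta\le\delta$, adjoining $a_j$ to $A_{S\setminus\{i\}}$ cannot lengthen the projection of $a_i$, and so does not change it. Thus $a_j$ is orthogonal to $a_i-\Pi_{S\setminus\{i\}}a_i$, which is a nonzero multiple of $a_i^*$. It follows that

$$\Pi_Sa_j=\sum_{i\in S}\langle a_i^*,a_j\rangle a_i$$

lies in the range of $A_T$. Then $d=|\langle a_j,n_c\rangle|\le\varepsilon<\tau$, a contradiction.

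For (7), take $\omega=0$ and $\delta=\gamma/2$, so that the right side of (6) equals $\gamma$. The first condition in (7) gives $\theta\le\gamma/2$ by Lemma B.1. Under the second, the case $\mu=0$ is trivial. Otherwise $\mu_1(P)<1$, and for $|V|=P$ and $i\notin V$, Gershgorin's theorem gives

$$\|\Pi_Va_i\|^2\le\frac{\|A_V^Ta_i\|^2}{1-\mu_1(P-1)}\le\frac{\mu\,\mu_1(P)}{1-\mu_1(P)}\le\frac{\gamma^2}4.\qquad\square$$

## APPENDIX C
## PROOF OF THEOREM 4.3

We specify libraries by positive definite Gram matrices with unit diagonal. Such a matrix can be realized by unit vectors of zero mean, so the preprocessing of [1] leaves the examples unchanged. Below, $e_i$ is a coordinate vector, $\mathbf 1$ is the all-ones vector, and $J=\mathbf 1\mathbf 1^T$.

The following lemma records standard facts about the point–hyperplane design of a finite projective space.

*Lemma C.1:* Let $q$ be a power of two and $n\ge2$. Put $v=(q^{n+1}-1)/(q-1)$ and $\kappa=q^{(n-1)/2}$. There are a symmetric $v\times v$ matrix $Q$ and nonnegative vectors $b_1,\dots,b_v$, all with entries of modulus at most $1/\kappa$, such that

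$$Q\mathbf 1=0,\qquad Q^2=I-J/v,\qquad Qb_i=e_i-\mathbf 1/v,\qquad 1\le\|b_i\|^2\le1+\frac1{q-1}.$$

*Proof:* Index the rows and columns of a matrix $B$ by the one-dimensional subspaces of $\mathbb F_q^{n+1}$. Put a one where the two subspaces are orthogonal under the standard bilinear form, and a zero elsewhere. Each row has $k=(q^n-1)/(q-1)$ ones, and two distinct rows share $\lambda=(q^{n-1}-1)/(q-1)$ of them. Thus $B^2=\kappa^2I+\lambda J$ and $k^2=\kappa^2+\lambda v$. The choices $Q=(B-kJ/v)/\kappa$ and $b_i=Be_i/\kappa$ have the stated properties. $\square$

For $0<\sigma<1$ and $\xi>0$, define

$$G_0=\begin{pmatrix}I&-\sigma Q\\-\sigma Q&I\end{pmatrix},\qquad z_i=\begin{pmatrix}\xi e_i\\ b_i\end{pmatrix},\qquad z_i'=\begin{pmatrix}b_i\\ \xi e_i\end{pmatrix}.$$

Lemma C.1 gives

$$G_0z_i=\begin{pmatrix}(\xi-\sigma)e_i+\sigma\mathbf 1/v\\ b_i-\sigma\xi Qe_i\end{pmatrix},\qquad z_i^TG_0z_i=(\xi-\sigma)^2+1-\sigma^2+\zeta, \tag{9}$$

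where $\zeta=\|b_i\|^2-1+2\sigma\xi/v$. For bounded $\xi$ and large $q$, we have $0\le\zeta\le2/q$, uniformly in $n$. Apart from the term $(\xi-\sigma)e_i$, the entries of $G_0z_i$ have modulus at most $(1+\xi)/\kappa$. The same statements hold for $z_i'$ with the two halves exchanged.

*Proof of Theorem 4.3:* Put $\tau=\sin(\psi+\omega)$. Choose $\beta\in[0,\psi+\omega)$ with $\sin(\beta+\psi)/\cos\psi>\gamma$. Take $n=2$, $\sigma=\delta$ and $\xi=\delta+\cos\psi\tan\beta$.

Let the $P=2v$ endmembers have Gram matrix $G_0$. Since $G_0\mathbf 1=\mathbf 1$, the vector $u=A_S\mathbf 1/\sqrt P$ has unit length, and $A_S^Tu=\mathbf 1/\sqrt P$. Let $e$ be a unit vector orthogonal to the endmembers, and add the false signature

$$f=\sin\psi\,u+\cos\psi\,e.$$

On the span of $(\mathbf 1,0)$ and $(0,1)$, the full Gram matrix has eigenvalues $1\pm\delta$. On the orthogonal complement it acts as $G_0$. Thus $\delta_m\le\delta$.

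The scene consists of the normalizations of all $A_Sz_i$ and $A_Sz_i'$, together with $y=\cos\omega\,u+\sin\omega\,e$. Its abundances are nonnegative, and $\max_c\|n_c\|=\varepsilon$.

Let $q\to\infty$. By (9), $\|A_Sz_i\|\to\cos\psi/\cos\beta$. The normalized abundance at the coordinate carrying $\xi$ therefore tends to $\sin(\beta+\psi)/\cos\psi>\gamma$, and the correlation with that endmember tends to $\sin\beta<\tau$. The same holds for $z_i'$. All other correlations between pixels and endmembers tend to zero uniformly.

On the other hand, $\langle f,y\rangle=\tau$. For large $q$, we thus have $\min_i\gamma_i\ge\gamma$, and only $f$ attains the highest score. $\square$

## APPENDIX D
## PROOF OF THEOREM 4.4

The case $\delta\le\gamma/2$ follows from Theorem 4.2 with $\omega=0$. Put $\alpha=1-\delta$ and $\gamma_0=\delta/\sqrt{1-\delta^2}$. Note that $\gamma_0-\gamma$ has the same sign as $\delta-\delta_*$.

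### A. Upper Bounds

Assume $\delta_{P+w+1}\le\delta$. Consider an iteration with $U=S\setminus T\ne\emptyset$ and $|T\setminus S|\le w$, and let $d$ be its highest score. Put

$$\tilde A=(I-\Pi_T)A_U,\qquad H=\tilde A^T\tilde A,\qquad p_i=\|\Pi_Ta_i\|^2\quad(i\in U).$$

The matrix $H^{-1}$ is a principal submatrix of $(A_{S\cup T}^TA_{S\cup T})^{-1}$. Hence $H\succeq\alpha I$, and $(H^{-1})_{ii}\le1+\gamma_0^2$ by Lemma B.1.

A pixel whose abundances on $U$ form the vector $x$ has residual $r=\tilde Ax$, with $\|r\|\le1$ and

$$\alpha\|x\|^2\le\|r\|^2=\langle x,A_U^Tr\rangle\le d\|x\|_1. \tag{10}$$

Applied to a peak pixel, this shows that $d>0$, so a new index is added.

All residuals lie in the range of $A_{S\cup T}$. By Lemma B.1, a false nominee therefore has score at most $\delta<t$. It can be added only if it has the highest score, and then nothing else is added. We call such an iteration *false*.

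*Lemma D.1:* In a false iteration, let $\Delta_i$ be the increase of $p_i$. Then

$$\sum_{i\in U}\Delta_i\ge\max\{\alpha d^2,\ \alpha^2/P\},\qquad p_i\le2\gamma_0(d+\gamma_0-\gamma)\quad(i\in U). \tag{11}$$

If $\gamma=\gamma_0$, then also $d\ge c_0P^{-1/3}$, where $c_0>0$ depends only on $\delta$.

*Proof:* Let $j$ be the added index, and let $u$ be the unit vector along $(I-\Pi_T)a_j$. Then $\Delta_i=\langle a_i,u\rangle^2$. For the pixel that nominates $j$ with score $d$,

$$d\le|\langle u,r\rangle|=|\langle A_U^Tu,x\rangle|\le\Big(\sum_{i\in U}\Delta_i\Big)^{1/2}\|x\|.$$

By (10), $\|x\|\le\alpha^{-1/2}$ and $\|x\|\le d\sqrt P/\alpha$. This proves the first bound.

Next, fix $i\in U$, and let $x$ and $r$ belong to a peak pixel of $i$. Put $f_i=\tilde A(H^{-1}-I)e_i$. Since $H_{ii}=1-p_i$,

$$\langle f_i,r\rangle=x_i-\langle a_i,r\rangle\ge\gamma-d,\qquad \|f_i\|^2=(H^{-1})_{ii}-2+H_{ii}\le\gamma_0^2-p_i. \tag{12}$$

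Thus $\gamma-d\le\|f_i\|\le\gamma_0-p_i/(2\gamma_0)$, which is the second bound.

Finally, let $\gamma=\gamma_0$. By (12),

$$\|f_i-\gamma r\|^2\le2\gamma^2-2\gamma(\gamma-d)=2\gamma d.$$

Therefore $\|(H^{-1}-I)e_i-\gamma x\|^2\le2\gamma d/\alpha$. Since $x\ge0$, (10) gives $\mathbf 1^Tx=\|x\|_1\ge\alpha\gamma^2/d$. By the Cauchy–Schwarz inequality,

$$\mathbf 1^T(H^{-1}-I)e_i\ge\frac{\alpha\gamma^3}d-\sqrt{\frac{2\gamma dP}\alpha}.$$

The average of the left side over $i\in U$ is at most $1/\alpha-1=\delta/\alpha$. Hence

$$\frac{\alpha\gamma^3}d\le\frac\delta\alpha+\sqrt{\frac{2\gamma dP}\alpha}.$$

One of the two terms on the right is at least half the left side. In either case, $d\ge c_0P^{-1/3}$. $\square$

Suppose now that $w+1$ false iterations occur, and consider the first $w+1$. While $i$ is unselected, $p_i$ is nondecreasing, and it is at most $\delta^2$ by Lemma B.1. So the increments $\Delta_i$, summed over these iterations and over $i$, total at most $\delta^2P$. If $\gamma>\gamma_0$, the second bound in (11) also gives $d\ge\gamma-\gamma_0$. Consequently,

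$$w+1\le\frac{\delta^2P^2}{\alpha^2}\quad\text{always},\qquad w+1\le\frac{\delta^2P}{\alpha(\gamma-\gamma_0)^2}\quad\text{if }\delta<\delta_*. \tag{13}$$

If $\delta=\delta_*$, divide these iterations into classes according to $s/2<d\le s$, where $s=1,\frac12,\frac14,\dots$. Fix a class. For each $i$, discard the last iteration of the class in which $i\in U$, if there is one. This discards at most $P$ iterations.

By (11), $p_i\le2\gamma s$ at the start of the iteration discarded for $i$. So the increments of $p_i$ in the remaining iterations of the class total at most $2\gamma s$. Each of those iterations has $\sum_i\Delta_i\ge\alpha s^2/4$. The class therefore has at most

$$P+\frac{8\gamma P}{\alpha s}\le\Big(1+\frac{8\gamma}\alpha\Big)\frac Ps$$

elements. Only classes with $s\ge c_0P^{-1/3}$ are nonempty, so

$$w+1\le\frac2{c_0}\Big(1+\frac{8\gamma}\alpha\Big)P^{4/3}. \tag{14}$$

If $w$ is the integer part of the applicable right side in (13) or (14), we have a contradiction. Thus at most $w$ false members are selected, and $T\supseteq S$ after at most $P+w$ iterations.

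### B. Lower Bounds

In the examples below, all initial scores are less than $t$. We may enlarge an example by mutually orthogonal endmembers that are orthogonal to its library, each with a pure pixel. The hypotheses are preserved because $\gamma\le1$. The first iteration then selects exactly these endmembers, and the run continues as before. It therefore suffices to treat an increasing sequence of values of $P$ with bounded ratios.

*1) The case $\gamma/2<\delta<\delta_*$.* Here $\psi=\arcsin\delta<\pi/4$, so Appendix C applies with $\omega=0$. Selecting $f$ in that example changes each correlation with an endmember by at most $\delta/\sqrt{2v}$. For a fixed large $q$, these correlations are thus less than $\delta$ both before and after $f$ is selected. Until it is selected, $f$ has score $\delta<t$.

Take the orthogonal direct sum of $g$ copies of this library and scene. SMP selects all $g$ false signatures before any endmember, and $P=2vg$. Hence $F(P)=\Omega(P)$.

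*2) Parameters for $\delta\ge\delta_*$.* We use (9), together with an integer $\ell$, a unit vector $s\in\mathbb R^\ell$ and nonnegative vectors $w_1,\dots,w_\ell\in\mathbb R^\ell$.

If $\delta=\delta_*$, take $\ell=1$, $s=w_1=1$ and $n=3$, so that $\kappa=q$. Let $q\to\infty$, with

$$\sigma^2=\delta^2-\frac1q,\qquad \xi=\delta+\frac{2\delta}{(1-\delta^2)q}.$$

Then $\xi^2\ge\gamma^2(1-\delta^2+4/q)$, while (9) gives $z_i^TG_0z_i\le1-\delta^2+3/q+O(q^{-2})$.

If $\delta>\delta_*$, then $\gamma<\gamma_0$. We can thus fix $\sigma<\delta$, an even $\ell$ and a large $q$ such that

$$\sigma^2\ge\gamma^2(1-\sigma^2+2/q)(1+2/\ell).$$

Put $\xi=\sigma$ and let $n\to\infty$. Let $s$ equal $\ell^{-1/2}$ on one half of the coordinates and $-\ell^{-1/2}$ on the other. Let $w_a$ be $e_a$ plus $2/\ell$ times the indicator of the half not containing $a$. Then $\langle w_a,s\rangle=0$ and $\|w_a\|^2=1+2/\ell$.

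In both cases, for large $\kappa$,

$$\xi-\sigma=O(1/\kappa),\qquad \|w_a\|_\infty=1,\qquad \xi^2\ge\gamma^2\|w_a\|^2\,z_i^TG_0z_i. \tag{15}$$

*3) Library and scene.* Let the $P=2v\ell$ endmembers have Gram matrix $G_0\otimes I_\ell$. Put

$$\eta=C/\kappa,\qquad g=\big\lfloor(\delta^2-\sigma^2)/\eta^2\big\rfloor,\qquad u_i=\begin{pmatrix}Qe_i\\0\end{pmatrix}\otimes s,$$

where the constant $C$ is chosen below. Add $vg$ orthonormal false signatures, in $v$ groups of size $g$. Each signature $f$ in group $i$ satisfies $A_S^Tf=\eta u_i$.

Separate the first $v\ell$ endmembers from all other signatures. The full Gram matrix is then

$$\begin{pmatrix}I&E\\E^T&I\end{pmatrix},\qquad E=\big[-\sigma Q\otimes I_\ell,\ \ \eta Q\otimes s,\ \dots,\ \eta Q\otimes s\big],$$

with $g$ copies of the last block. Since

$$EE^T=Q^2\otimes(\sigma^2I_\ell+g\eta^2ss^T)\preceq\delta^2I,$$

this library exists and satisfies $\delta_m\le\delta$.

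The pixels are the normalizations of $A_Sx$, where $x$ ranges over all $z_i\otimes w_a$ and $z_i'\otimes e_a$. These abundances are nonnegative, and (15) shows that every endmember reaches abundance $\gamma$. Before normalization, the pixels have lengths between $\sqrt{1-\delta^2}$ and $2$.

*4) The run of SMP.* Suppose that only false signatures have been selected so far, $g_l$ of them from group $l$. They are orthonormal, so the correlations of the endmembers with the residual of $A_Sx$ form the vector

$$(G_0\otimes I_\ell)x-\eta^2\sum_lg_l\langle u_l,x\rangle u_l. \tag{16}$$

By (9) and (15), the first term has entries $O(1/\kappa)$. We bound the second term for each type of pixel.

- If $x=z_i'\otimes e_a$, then $\langle u_l,x\rangle=s_a(e_i-\mathbf 1/v)_l$. These numbers have absolute sum at most $2$. Since $g\eta^2\le1$ and $\|u_l\|_\infty\le1/\kappa$, the entries of the term are at most $2/\kappa$ in modulus.
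- If $x=z_i\otimes w_a$ and $\delta>\delta_*$, the term vanishes because $\langle w_a,s\rangle=0$.
- If $x=z_i$ and $\delta=\delta_*$, its nonzero block is $\xi\eta^2Q\operatorname{diag}(g_l)Qe_i$. This has length at most $\xi g\eta^2\le\xi/q=\xi/\kappa$.

After normalization, every correlation with an endmember is therefore at most $C_1/\kappa$, where $C_1$ does not depend on $C$ or on the $g_l$.

An unselected false signature of group $i$ is orthogonal to all selected signatures. Its correlation with the residual of the normalized pixel $z_i'\otimes e_a$ has modulus at least

$$\frac{\eta(1-1/v)}{2\sqrt\ell}\ge\frac C{4\sqrt\ell\,\kappa}.$$

Fix $C>4\sqrt\ell\,C_1$. As long as a false signature remains, the highest score is attained only by false signatures. That score is at most $\delta<t$ by Lemma B.1, so the threshold adds nothing. By induction, all $vg$ false signatures are selected before any endmember.

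If $\delta=\delta_*$, then $v$ and $P$ are of order $q^3$, and $g$ is of order $q$. Thus $vg=\Omega(P^{4/3})$. If $\delta>\delta_*$, then $v$, $P$ and $g$ are all of order $\kappa^2$. Thus $vg=\Omega(P^2)$. In both cases, successive values of $P$ have bounded ratios. $\square$
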